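\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\gw}{\hat{\gamma}_{wls}^{+}}

\begin{document}
\title{Asymptotic normality of a weighted least squares estimator of the
Extreme Value Index:\\ a short proof and a corrected variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic normality of the reduced-bias weighted
least squares estimator of the extreme value index $\gamma>0$ due to Ocran,
Minkah and Doku-Amponsah. Their theorem is false as printed: it states the
asymptotic variance $4\gamma^2/3$, and the true variance is larger for every
value of the second-order parameter $\rho<0$. At $\rho=-1$ it is
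$24\gamma^2/5$. We prove the theorem with the correct variance, and without its
moment condition on the estimator of $\rho$. One summation by parts controls
both the departure from the Pareto model and the error in estimating $\rho$.
The proof needs no exponential regression representation, no Gaussian process
approximation and no large deviations.
\end{abstract}

\section{Introduction}

Inference on rare events from heavy-tailed data starts with an estimate of the
extreme value index (EVI), $\gamma>0$, and a confidence interval for $\gamma$
requires the limit law of that estimate. Let $X_1,\dots,X_n$ be independent
with a Pareto-type distribution function $F$, so that
$1-F(x)=x^{-1/\gamma}\ell_F(x)$ or, equivalently,
\begin{equation}\label{U}
U(x):=F^{\leftarrow}(1-1/x)=x^{\gamma}\ell_U(x),\qquad x>1,
\end{equation}
with $\ell_F$ and $\ell_U$ slowly varying. From the order statistics
$X_{1,n}\le\dots\le X_{n,n}$ one forms the weighted log-spacings
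\[
Z_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad 1\le j\le k.
\]
Their average is the estimator of \citet{hill}. Its bias is usually studied
under the following second-order condition \citep{b99}.

\medskip\noindent
\textbf{\textit{Assumption ($R_\ell$):}} \textit{For some positive function
$b$, regularly varying with index $\rho<0$, and every $\lambda\ge1$,}
\begin{equation}\label{R}
\lim_{x\to\infty}\frac1{b(x)}\log\frac{\ell_U(\lambda x)}{\ell_U(x)}
=\frac{\lambda^\rho-1}{\rho}.
\end{equation}

With $b_{n,k}=b(n/k)$, this condition suggests the regression model
\begin{equation}\label{model}
Z_j\approx\gamma+b_{n,k}\Big(\frac j{k+1}\Big)^{-\rho}+\epsilon_j
\end{equation}
\citep{fh,b99,b02}. \citet{omd} fit \eqref{model} with linearly decreasing
weights and a consistent estimator $\hat\rho$ of $\rho$, and denote the fitted
intercept by $\gw$. Their main result, Theorem~2, asserts under a moment
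condition on $\hat\rho$ that
\begin{equation}\label{claim}
\sqrt{3k}\,(\gw-\gamma)/(2\gamma)\to_d N(0,1)
\end{equation}
when $k\to\infty$, $k/n\to0$ and $\sqrt k\,b_{n,k}\to0$. (They print $\ell_F$
in \eqref{R}, but \eqref{model} comes from the standard condition on $\ell_U$.
The Appendix treats the printed version too.)

Statement \eqref{claim} cannot be proved, because its normalising constant is
wrong. This paper proves the statement with the right constant, for the same
estimator, distributions and sequences $k$, and for every consistent
$\hat\rho$.

Limit theorems for weighted sums of log-spacings have been obtained in several
ways. First, \citet{cdm} introduced kernel estimators of $\gamma$ and analysed
them by weighted Brownian bridge approximations. The form $\gamma^2\int K^2$ of
the variance for a kernel $K$ goes back to them. Second, \citet{b02}, the work
closest to ours, justified \eqref{model} by an exponential representation of
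the individual $Z_j$ with a uniformly controlled remainder. They deduced limit
laws for kernel statistics and for regression estimators; see also \citet{gm}
for external estimation of $\rho$, and \citet{ln} for a recent use of the model
with $\rho$ fixed. Lastly, \citet{cg} used a Gaussian approximation of the tail
quantile process to treat fixed smooth kernels, as well as the ordinary least
squares kernel with estimated $\rho$. These methods could be adapted to $\gw$,
but each first needs a substantial approximation theorem.

The proof below is simpler in two respects:
\begin{itemize}
\item[i.] the approximation theorem is replaced by a crude bound on a
telescoping sum, which uses \eqref{R} only at $\lambda=2$ and only as an
inequality, and
\item[ii.] the summation by parts that applies this bound also removes
$\hat\rho$, with no expansion in $\hat\rho-\rho$ and no conditioning on
$\hat\rho$.
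\end{itemize}
The devices themselves are classical. The representation of \citet{renyi} was
applied to the Hill estimator by \citet{hill} and \citet{hall}, and to the whole
sequence of Hill estimators by \citet{kr}, among others. Summation by parts is
applied to the remainder in \citet{b02}, and dyadic telescoping is standard in
regular variation \citep[Chapter~3]{bgt}. Our contribution is their arrangement
into a short complete proof, and the correction of \eqref{claim}.

Section~\ref{S2} contains the theorem and its entire proof. Section~\ref{S3}
compares the variance with the one in \eqref{claim}, and Section~\ref{S4}
concludes. The Appendix, which the proof does not use, extends the theorem to
$\sqrt k\,b_{n,k}=O(1)$ and examines other readings of the hypotheses.

\section{Materials and Methods}\label{S2}

\subsection{The weighted least squares estimator}

Throughout, $k=k(n)\to\infty$ and $k/n\to0$. We put
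\[
a=-\rho,\qquad \hat a=-\hat\rho,\qquad u_j=\frac j{k+1},\qquad w(u)=2(1-u),
\]
and work on the event $\{\hat a>0,\ X_{n-k,n}>0\}$, whose probability tends to
one. The pair $(\gw,\hat b_{n,k})$ of \citet{omd} minimises
$\sum_{j=1}^k w(u_j)(Z_j-\alpha-\beta u_j^{\hat a})^2$ over $(\alpha,\beta)$.
The weights $w(u_j)/k$ sum to one, and the weighted mean and variance of the
covariate are
\[
S_1=\frac1k\sum_{j=1}^k w(u_j)u_j^{\hat a},\qquad
S_2=\frac1k\sum_{j=1}^k w(u_j)u_j^{2\hat a}-S_1^2.
\]
The normal equations give $\gw=k^{-1}\sum_j\hat K(u_j)Z_j$, where
\[
\hat K(u)=w(u)\Big\{1+\frac{S_1}{S_2}\big(S_1-u^{\hat a}\big)\Big\}.
\]
Since $k^{-1}\sum_j\hat K(u_j)=1$, we have the exact identity
\begin{equation}\label{lin}
\gw-\gamma=\frac1k\sum_{j=1}^k\hat K(u_j)(Z_j-\gamma).
\end{equation}

\subsubsection{Properties of the estimator}

The limiting counterparts of $S_1$, $S_2$ and $\hat K$ are
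\begin{gather*}
s_1=\int_0^1w(u)u^a\,du=\frac2{(1+a)(2+a)},\\
s_2=\int_0^1w(u)u^{2a}\,du-s_1^2=\frac{a^2(5+a)}{(1+2a)(1+a)^2(2+a)^2},\\
K(u)=w(u)\Big\{1+\frac{s_1}{s_2}(s_1-u^a)\Big\}
=\frac{2(1+a)(2+a)}{a^2(5+a)}\,(1-u)\big\{2+a-2(1+2a)u^a\big\}.
\end{gather*}
From $\int_0^1(1-u)^2u^s\,du=2/\{(1+s)(2+s)(3+s)\}$ we get
\begin{align*}
\int_0^1(1-u)^2\big\{2+a-2(1+2a)u^a\big\}^2du
&=\frac{(2+a)^2}3-\frac{12(1+2a)}{(3+a)(3+2a)}\\
&=\frac{a^2(2a^2+17a+53)}{3(3+a)(3+2a)},
\end{align*}
and therefore
\begin{equation}\label{V}
V(\rho):=\int_0^1K(u)^2\,du
=\frac43\cdot\frac{(1-\rho)^2(2-\rho)^2(2\rho^2-17\rho+53)}
{\rho^2(5-\rho)^2(3-\rho)(3-2\rho)}.
\end{equation}
For an absolutely continuous function $g$ on $[0,1]$, let
$\|g\|=\int_0^1|g'(u)|\,du$ be its total variation.

\begin{lemma}\label{L1}
If $\hat\rho\to_p\rho<0$, then $\|\hat K-K\|\to_p0$.
\end{lemma}

\begin{proof}
For $s>0$, the derivative $su^{s-1}$ of $u^s$ is a probability density on
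$(0,1)$ and is pointwise continuous in $s$. By Scheff\'e's lemma it is
continuous in $s$ in $L^1$. Hence $\|u^{\hat a}-u^a\|\to_p0$ and
$\|u^{\hat a+1}-u^{a+1}\|\to_p0$. In particular
$\sup_u|u^{\hat a}-u^a|\to_p0$, so convergence of Riemann sums gives
$S_1\to_ps_1$ and $S_2\to_ps_2>0$. Thus $\hat K$ is a linear combination of
$1,u,u^{\hat a},u^{\hat a+1}$ in which both the functions and the coefficients
converge to those of $K$.
\end{proof}

We can now state the corrected form of \eqref{claim}. The estimator $\hat\rho$
may depend on the sample in any way.

\begin{theorem}\label{T}
Let \eqref{U} and Assumption ($R_\ell$) hold, and let $\hat\rho\to_p\rho$. If
$k\to\infty$, $k/n\to0$ and $\sqrt k\,b_{n,k}\to0$, then
\[
\sqrt k\,(\gw-\gamma)\to_dN\big(0,\gamma^2V(\rho)\big).
\]
\end{theorem}

The proof needs one more lemma, for which we recall two textbook facts. The
first is Potter's bound \citep[Theorem~1.5.6]{bgt}: as $b$ is regularly varying
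with index $-a$, there is a $t_0$ such that
\begin{equation}\label{potter}
b(x)\le2(x/t)^{-a/2}\,b(t),\qquad x\ge t\ge t_0.
\end{equation}
For the second, write $X_i=U(\xi_i)$ with $\xi_i$ independent and
$\mathbb P(\xi_i>x)=1/x$ for $x\ge1$, enlarging the probability space if
necessary. Let $Y_1>\dots>Y_n$ be the $\xi_i$ in decreasing order, so that
$X_{n-j+1,n}=U(Y_j)$. By \citet{renyi}, the variables
\[
f_j=j\log(Y_j/Y_{j+1}),\qquad 1\le j\le k,
\]
are independent standard exponentials.

\begin{lemma}\label{L2}
Under \eqref{U} and Assumption ($R_\ell$),
\[
\max_{j\le k}\Big|\sum_{i=1}^j(Z_i-\gamma f_i)\Big|=O_p(k\,b_{n,k}).
\]
\end{lemma}

\begin{proof}
Let $L=\log\ell_U$. By \eqref{U}, $Z_i-\gamma f_i=i\{L(Y_i)-L(Y_{i+1})\}$, so
\begin{equation}\label{tele}
\sum_{i=1}^j(Z_i-\gamma f_i)=\sum_{i=1}^j\{L(Y_i)-L(Y_{j+1})\}.
\end{equation}
The limit in \eqref{R} at $\lambda=2$ lies in $(0,1)$, so
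$|L(2x)-L(x)|\le b(x)$ for $x\ge t_0$, after increasing $t_0$. For
$x\ge t\ge t_0$ and every $m\ge1$, \eqref{potter} then gives
\[
|L(2^mx)-L(x)|\le\sum_{i\ge0}b(2^ix)\le Mb(t),\qquad M=\frac2{1-2^{-a/2}}.
\]
By slow variation, $L(2^mx)-L(2^my)\to0$ as $m\to\infty$. Hence
\begin{equation}\label{osc}
|L(x)-L(y)|\le2Mb(t),\qquad x,y\ge t\ge t_0.
\end{equation}
Take $t=n/(2k)$. The number of $\xi_i\ge t$ is binomial with mean $2k$, so
$\mathbb P(Y_{k+1}<t)\le2/k$ by Chebyshev's inequality. When $Y_{k+1}\ge t$,
all the sums \eqref{tele} are at most $2Mk\,b(t)=O(k\,b_{n,k})$ in absolute
value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T}]
Let $g$ be absolutely continuous with $g(1)=0$. Since $u_{k+1}=1$, summation by
parts gives, for all real $x_1,\dots,x_k$,
\begin{equation}\label{abel}
\Big|\sum_{j=1}^kg(u_j)x_j\Big|
=\Big|\sum_{j=1}^k\{g(u_j)-g(u_{j+1})\}\sum_{i=1}^jx_i\Big|
\le\|g\|\max_{j\le k}\Big|\sum_{i=1}^jx_i\Big|.
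\end{equation}
This inequality is deterministic, so $g$ may depend on the data. Both $K$ and
$\hat K$ vanish at $1$. By \eqref{lin},
\begin{align*}
\sqrt k\,(\gw-\gamma)
={}&\frac\gamma{\sqrt k}\sum_{j=1}^kK(u_j)(f_j-1)
+\frac\gamma{\sqrt k}\sum_{j=1}^k(\hat K-K)(u_j)(f_j-1)\\
&+\frac1{\sqrt k}\sum_{j=1}^k\hat K(u_j)(Z_j-\gamma f_j).
\end{align*}
The first term is a sum of independent centred variables. Their variances add
up to $\gamma^2V(\rho)+o(1)$ and, as $K$ is bounded, their third absolute
moments add up to $O(k^{-1/2})$. By Lyapunov's theorem this term converges in
distribution to $N(0,\gamma^2V(\rho))$.

Kolmogorov's inequality gives
$\mathbb P\big(\max_{j\le k}|\sum_{i\le j}(f_i-1)|\ge x\sqrt k\big)\le x^{-2}$.
By \eqref{abel} and Lemma~\ref{L1}, the second term is therefore
$\|\hat K-K\|\,O_p(1)=o_p(1)$.

By \eqref{abel} and Lemmas~\ref{L1} and~\ref{L2}, the third term is
$\|\hat K\|\,O_p(\sqrt k\,b_{n,k})=o_p(1)$.
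\end{proof}

\section{Results and Discussion}\label{S3}

\subsection{Comparison of the variances}

By Theorem~\ref{T}, the statistic in \eqref{claim} converges to
$N(0,3V(\rho)/4)$. The first inequality below shows that this limit is never
standard normal.

\begin{proposition}\label{P}
For every $\rho<0$, we have $V(\rho)>4/3$ and $V(\rho)>(1-\rho)^2/\rho^2$.
\end{proposition}

\begin{proof}
All integrals are over $[0,1]$. Let $u_*=s_1^{1/a}$. Since
$\int w(u)(s_1-u^a)\,du=0$,
\[
\int w\,(K-w)=\frac{s_1}{s_2}\int w(u)\{w(u)-w(u_*)\}(u_*^a-u^a)\,du>0,
\]
because the last two factors have the same sign. Hence
$\int K^2\ge\int w^2+2\int w\,(K-w)>\int w^2=4/3$.

Next, the definition of $K$ gives $\int K=1$ and $\int K(u)u^a\,du=0$. For
$h(u)=1-(1+2a)u^a/(1+a)$ we thus have $\int Kh=1$, while
$\int h^2=a^2/(1+a)^2$. The Cauchy--Schwarz inequality gives the second bound.
It is strict because $K(1)=0\ne h(1)$.
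\end{proof}

The quantity $\gamma^2(1-\rho)^2/\rho^2$ is the asymptotic variance of the
ordinary least squares (LS) estimator \citep{b02,gm}. The second inequality is
an instance of its known minimality among bias-cancelling kernels; see
\citet[Section~2.1]{cg} and the work cited there. So the linear weights
increase the asymptotic variance, contrary to the comparison in the conclusion
of \citet{omd}. Table~\ref{Tab} gives some values, together with the limiting
coverage $2\Phi\big(1.96\sqrt{4/(3V(\rho))}\big)-1$ of a nominal $95\%$
interval based on \eqref{claim}.

\begin{table}[!htbp]
\centering
\caption{Asymptotic variances divided by $\gamma^2$, and limiting coverage}
\label{Tab}
\begin{tabular}{ccccc}
\hline
$\rho$ & Stated in \eqref{claim} & $V(\rho)$ & LS & Coverage\\
\hline
$-1/2$ & 1.33 & 10.98 & 9.00 & 0.51\\
$-1$   & 1.33 & 4.80  & 4.00 & 0.70\\
$-2$   & 1.33 & 2.66  & 2.25 & 0.83\\
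\hline
\end{tabular}
\end{table}

The discrepancy can be traced to one step. The fitted slope is
\begin{equation}\label{slope}
\hat b_{n,k}=\frac1k\sum_{j=1}^k\hat J(u_j)Z_j,\qquad
\hat J(u)=\frac{w(u)(u^{\hat a}-S_1)}{S_2}.
\end{equation}
Lemma~3 of \citet{omd} states that the coefficients $\hat J(u_j)/k$ are
$O(k^{-1-\omega})$ with $\omega>0$. But
$k^{-1}\sum_j\hat J(u_j)u_j^{\hat a}=1$, so one of them is at least $1/k$. That
lemma is used to conclude that $\sqrt k\,\hat b_{n,k}\to_p0$, and so to drop
the last term of
\[
\gw=\frac1k\sum_{j=1}^kw(u_j)Z_j-S_1\hat b_{n,k}.
\]
The limit \eqref{claim} is true for the weighted mean that remains, which has
no bias correction. To see this, replace both $\hat K$ and $K$ by $w$ in the
proof of Theorem~\ref{T}.

\subsection{Illustration}

The following counterexample to \eqref{claim} can be checked without formula
\eqref{V}. Take the Burr distribution $F(x)=x/(1+x)$, $x>0$, for which
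$\gamma=1$. Both $\ell_U(x)=1-1/x$ and $\ell_F(x)=x/(1+x)$ satisfy \eqref{R}
with $b(x)=1/x$ and $\rho=-1$, so it does not matter on which of them the
condition is imposed. Let $k=\lfloor\sqrt n\rfloor$, so that
$\sqrt k\,b_{n,k}\to0$. Let $\hat\rho$ be $-1$, or any consistent estimator
truncated to $[-2,-1/2]$. Then the moment condition of \citet{omd}, which asks
that $1/s_2$ evaluated at $\hat a$ be integrable, also holds. Here $s_1=1/3$
and $s_2=1/18$, so
\[
K(u)=6(1-u)(1-2u),\qquad\int_0^1K(u)^2\,du=\frac{24}5.
\]
The statistic in \eqref{claim} therefore converges to $N(0,18/5)$.

\section{Conclusion}\label{S4}

The weighted least squares estimator of \citet{omd} is asymptotically normal at
rate $\sqrt k$ and centred at $\gamma$, as they assert, and consistency is all
that is required of $\hat\rho$. The proof reduces to a telescoping sum, a
summation by parts and the central limit theorem for independent variables. The
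asymptotic variance is $\gamma^2V(\rho)$, which exceeds both $4\gamma^2/3$ and
the variance of ordinary least squares. Since $V$ is continuous, an
asymptotically valid $95\%$ interval for $\gamma$ has endpoints
$\gw\big(1\pm1.96\sqrt{V(\hat\rho)/k}\big)$.

\section*{Appendix: Larger $k$ and other readings of the hypotheses}

Identity \eqref{tele} also yields the leading bias term, with no condition on
$\sqrt k\,b_{n,k}$. The next lemma is a partial-sum form of the representation
of \citet{b02}.

\begin{lemma}\label{L3}
Under \eqref{U} and Assumption ($R_\ell$),
\[
\max_{j\le k}\Big|\sum_{i=1}^j(Z_i-\gamma f_i-b_{n,k}u_i^a)\Big|
=o_p(k\,b_{n,k}).
\]
\end{lemma}

\begin{proof}
By \eqref{osc}, $L$ has a finite limit $c$ at infinity. By \eqref{R},
\eqref{potter} and dominated convergence, as $x\to\infty$,
\[
\frac{c-L(x)}{b(x)}=\sum_{m\ge0}\frac{L(2^{m+1}x)-L(2^mx)}{b(x)}
\to\sum_{m\ge0}2^{-ma}\,\frac{1-2^{-a}}a=\frac1a.
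\]
Put $v_i=n/(kY_i)$ and $N(v)=\#\{i:v_i\le v\}$. As $N(v)$ is binomial with mean
$kv$, we have $N(v)/k\to_pv$, and by monotonicity this is uniform on $[0,2]$.
Since $N(v_i)=i$ and $\mathbb P(v_{k+1}\le2)\to1$, it follows that
$\max_{i\le k+1}|v_i-u_i|\to_p0$. Also, $b(t/v)/b(t)\to v^a$ uniformly in
$0<v\le2$ as $t\to\infty$ \citep[Theorem~1.5.2]{bgt}. Hence
\[
L(Y_i)=c-b_{n,k}\{u_i^a/a+o_p(1)\}\quad\text{uniformly in }i\le k+1.
\]
Insert this in \eqref{tele}. By comparison with an integral, both
$\sum_{i\le j}u_i^a$ and $\sum_{i\le j}(u_{j+1}^a-u_i^a)/a$ equal
$ju_{j+1}^a/(1+a)+O(1)$ uniformly in $j\le k$, and the lemma follows.
\end{proof}

Let $g$ be fixed and $\hat g$ random, both absolutely continuous and zero at
$1$, with $\|\hat g-g\|\to_p0$. Then $\sup|\hat g-g|\to_p0$ as well. The proof
of Theorem~\ref{T}, with Lemma~\ref{L3} in place of Lemma~\ref{L2}, gives
\begin{equation}\label{exp}
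\frac1{\sqrt k}\sum_{j=1}^k\hat g(u_j)(Z_j-\gamma)
=G_n+\sqrt k\,b_{n,k}\Big\{\int_0^1g(u)u^a\,du+o_p(1)\Big\},
\end{equation}
where $G_n\to_dN(0,\gamma^2\int g^2)$.

\paragraph{Larger $k$.} Since $\int K(u)u^a\,du=0$, \eqref{exp} shows that
Theorem~\ref{T} remains true when $\sqrt k\,b_{n,k}=O(1)$.

\paragraph{A condition on the fitted slope.} \citet{omd} write their rate
condition with $\to_p$, so one might read it as
$\sqrt k\,\hat b_{n,k}\to_p0$. Under Assumption ($R_\ell$) and
$\hat\rho\to_p\rho$, this never holds. Let $J(u)=w(u)(u^a-s_1)/s_2$. As in
Lemma~\ref{L1}, $\|\hat J-J\|\to_p0$. Moreover $\sum_j\hat J(u_j)=0$ and
$\int J(u)u^a\,du=1$. So \eqref{slope} and \eqref{exp} give
\[
\sqrt k\,\hat b_{n,k}=G_n+\sqrt k\,b_{n,k}\{1+o_p(1)\}.
\]
Along a subsequence on which $\sqrt k\,b_{n,k}$ converges in $[0,\infty]$, this
either has a non-degenerate normal limit or tends to infinity in probability.

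\paragraph{The condition on $\ell_F$.} Suppose that \eqref{R} is imposed on
$\ell_F$ instead of $\ell_U$. The argument for \eqref{osc} then gives a
constant $c_F$ with $|\log\ell_F(y)-c_F|\le2Mb(t)$ for $y\ge t\ge t_0$. From
$1-F(U(x))\le1/x\le1-F(U(x)-)$ we obtain, for large $t$,
\[
|L(x)-\gamma c_F|\le2\gamma M\,b\big(U(t)/2\big),\qquad x\ge t.
\]
So Lemma~\ref{L2} and Theorem~\ref{T} hold, with the same proofs and the same
variance, once $b_{n,k}$ is understood as $b(U(n/k))$.

Since $U(t)\sim e^{\gamma c_F}t^\gamma$, the condition $\sqrt k\,b(n/k)\to0$ is
still sufficient when $\gamma\ge1$. When $\gamma<1$ it need not give any limit
law. For example, let $1-F(x)=(1+x)^{-2}$, $k=\lfloor n^{3/5}\rfloor$ and
$\hat\rho=-1$. Then $\ell_F$ satisfies \eqref{R} with $\rho=-1$ and $b(x)=2/x$,
and $\sqrt k\,b(n/k)\to0$. However, $\ell_U(x)=1-x^{-1/2}$ satisfies \eqref{R}
with index $-1/2$ and auxiliary function $b_U(x)=x^{-1/2}/2$, and
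$\sqrt k\,b_U(n/k)\to\infty$. Apply \eqref{exp} with $b_U$, $a=1/2$,
$\hat g=\hat K$ and $g(u)=6(1-u)(1-2u)$. As $\int g(u)u^{1/2}\,du=8/35$, we get
$\sqrt k\,(\gw-\gamma)\to_p\infty$.

\begin{thebibliography}{99}

\bibitem[Beirlant et~al.(1999)]{b99}
Beirlant, J., Dierckx, G., Goegebeur, Y., and Matthys, G. (1999).
Tail index estimation and an exponential regression model.
\emph{Extremes}, 2:177--200.

\bibitem[Beirlant et~al.(2002)]{b02}
Beirlant, J., Dierckx, G., Guillou, A., and St\u{a}ric\u{a}, C. (2002).
On exponential representations of log-spacings of extreme order statistics.
\emph{Extremes}, 5:157--180.

\bibitem[Bingham et~al.(1987)]{bgt}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987).
\emph{Regular Variation}. Cambridge University Press.

\bibitem[Chavez-Demoulin and Guillou(2017)]{cg}
Chavez-Demoulin, V. and Guillou, A. (2017).
Risk measure estimation for $\beta$-mixing time series and applications.
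arXiv:1708.04950.

\bibitem[Cs\"org\H{o} et~al.(1985)]{cdm}
Cs\"org\H{o}, S., Deheuvels, P., and Mason, D.~M. (1985).
Kernel estimates of the tail index of a distribution.
\emph{The Annals of Statistics}, 13:1050--1077.

\bibitem[Feuerverger and Hall(1999)]{fh}
Feuerverger, A. and Hall, P. (1999).
Estimating a tail exponent by modelling departure from a Pareto distribution.
\emph{The Annals of Statistics}, 27:760--781.

\bibitem[Gomes and Martins(2002)]{gm}
Gomes, M.~I. and Martins, M.~J. (2002).
``Asymptotically unbiased'' estimators of the tail index based on external
estimation of the second order parameter. \emph{Extremes}, 5:5--31.

\bibitem[Hall(1982)]{hall}
Hall, P. (1982). On some simple estimates of an exponent of regular variation.
\emph{Journal of the Royal Statistical Society, Series B}, 44:37--42.

\bibitem[Hill(1975)]{hill}
Hill, B.~M. (1975). A simple general approach to inference about the tail of a
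distribution. \emph{The Annals of Statistics}, 3:1163--1174.

\bibitem[Kaufmann and Reiss(1998)]{kr}
Kaufmann, E. and Reiss, R.-D. (1998).
Approximation of the Hill estimator process.
\emph{Statistics \& Probability Letters}, 39:347--354.

\bibitem[Liang and Nolde(2026)]{ln}
Liang, H. and Nolde, N. (2026).
Bias-corrected empirical likelihood-based inference for the tail index under
heavy-tailed models. arXiv:2606.14085.

\bibitem[Ocran et~al.(2021)]{omd}
Ocran, E., Minkah, R., and Doku-Amponsah, K. (2021).
A reduced-bias weighted least squares estimation of the extreme value index.
arXiv:2110.08570. Statement numbers refer to the version dated April 2022.

\bibitem[R\'enyi(1953)]{renyi}
R\'enyi, A. (1953). On the theory of order statistics.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

\end{thebibliography}
\end{document}
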